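# Hidden Memorization in GANs Trained on Fixed Latent Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan, Raffel and Goodfellow suggested keeping a GAN from copying its training set by training it on a fixed, moderately sized set of random latent vectors. Such a generator still outputs every training point at those vectors. We ask whether anyone can find these copies once the vectors have been discarded. We answer this for an infinitely wide generator whose last layer is trained from a secret Gaussian initialization, and whose latent dimension $K$ is much larger than the data dimension. Suppose it is trained on $m=K^a$ latent vectors, and let $\delta>0$ be the distance from $a$ to the nearest integer. Whatever the discriminator, loss and training time, an attacker with all the weights and unlimited computation recovers at most $mK^{-\delta+o(1)}$ points of a random training set. This exponent is optimal. We also show that, with no noise added in training, a generator can fit its training set exactly, learn the data distribution and defeat every membership inference attack.

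## 1 Introduction

Nagarajan, Raffel and Goodfellow [15] treat memorization in GANs as a learning task $\mathscr L_{\rm mem}$. A generator is made to output the training set $S_{\rm data}$ on a finite random set $S_{\rm latent}$ of latent vectors, and one asks whether it also does so on fresh ones. They argue that this takes many latent vectors, and suggest fixing $S_{\rm latent}$ in advance as a remedy.

The remedy makes copies rare among random samples, but it leaves all of them inside the generator. Anyone holding $S_{\rm latent}$ can print the training set. In supervised learning there would be no hope of hiding such a fit, because the inputs are part of the data and an attacker can test a suspected record directly. In $\mathscr L_{\rm mem}$ the inputs are private random numbers. *If they are discarded, how much of the memorized dataset can be read from the weights?* In the model described below, we prove the following:

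1. Training on $m=K^a$ latent vectors exposes at most $mK^{-\delta+o(1)}$ datapoints, even if the discriminator is designed to leak them. With one latent vector per datapoint, this is a vanishing fraction of the data.
2. Some solution of $\mathscr L_{\rm mem}$ attains this bound.
3. For suitable assignments of datapoints to latent vectors, replacing a memorized datapoint changes the law of the weights by $o(1)$ in total variation. This is compatible with learning the data distribution.

**Related Work.** Webster et al. [19] look for memorized images empirically by inverting the generator. Lin, Sekar and Fanti [11] bound the advantage of membership inference against a GAN by $O(n^{-1/4})$ for $n$ datapoints. They assume that the GAN generalizes and that the attacker sees only its output distribution. For attackers who see the weights, Loo et al. [12] and Iurada et al. [9] give reconstruction guarantees for wide supervised models with known or zero initialization. Balle et al. [1] observe experimentally that an unknown initialization hinders their attack.

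The closest privacy result is due to Maciazek [13], who follows earlier work on posterior sampling [18] and proves differential privacy for a sample path in regularized Gaussian process regression. Our generator is also a posterior sample path, but it interpolates exactly, which rules out any such guarantee when the inputs are known. Our main theorem also allows the labels to be chosen adversarially after all the inputs are seen.

Hiding structure in Gaussian weights is the idea behind undetectable backdoors [7, 3]. There the weights are constructed for that purpose, while here ordinary gradient steps do the hiding. We use the second moment method for mixtures [8] and the separation of a kernel into low and high degrees [6]. One can view our problem as coding over a channel whose state, $S_{\rm latent}$, is known only to the sender [5].

### 1.1 Preliminaries

Write $n=m_{\rm data}$ and $m=m_{\rm latent}$, with $n$ dividing $m$. The data $x_1,\dots,x_n$ lie in $[-1,1]^{K'}$. We take the embedding of [15] to be the identity, as in its high-dimensional experiment, where $K=80$ and $K'=\log n$. The latent vectors $z_1,\dots,z_m$ are independent draws from the uniform distribution $\mathcal Z$ on the unit sphere of $\mathbb R^K$. Throughout,

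$$K\to\infty,\qquad K'=K^{o(1)},\qquad m=K^{a+o(1)},\qquad q=\lfloor a\rfloor,$$

where $a>0$ is a fixed non-integer. We write $X\lessapprox Y$ for $X\le K^{o(1)}Y$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^p(\mathcal Z)$ norm is $\|\cdot\|_p$. Constants $c,C$ do not depend on $K$.

**The generator.** We take $G(z)=W\phi(z)$, where $\phi$ is a public feature map into $\ell^2$ with

$$\langle\phi(z),\phi(z')\rangle=\xi(\langle z,z'\rangle),\qquad \xi(t)=\sum_{j\ge0}c_jt^j.$$

The function $\xi$ is fixed, with all $c_j>0$, $\xi(1)=1$ and $\xi'(1)<\infty$. An infinitely wide random ReLU layer with biases is an example. The initial weights $W_0$ have independent $N(0,1)$ entries.

**Training procedures.** A *procedure* makes updates $W\leftarrow W+\sum_t g_t\phi(z_t)^\top$. The vectors $g_t$ may depend arbitrarily on $S_{\rm data}$, on $S_{\rm latent}$, on all outputs seen so far on $S_{\rm latent}$, and on independent randomness. This covers stochastic gradient descent, with or without momentum, against any discriminator.

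The procedure stops at, or converges to, weights $W^\star$ and a generator $G^\star$. We require only that the coordinates of $y_t=G^\star(z_t)$ be bounded by a constant, which holds for every solution of $\mathscr L_{\rm mem}$. The attacker knows the procedure and receives $W^\star$. The initialization, the latent vectors and the trained discriminator are not released.

An *assignment* is a list $y_1,\dots,y_m$ containing each datapoint $m/n$ times. Training on it means running gradient descent on $\sum_t|G(z_t)-y_t|^2$ to convergence, which solves $\mathscr L_{\rm mem}$ exactly.

A procedure neither sees nor changes the part of $W_0$ orthogonal to the $\phi(z_t)$. As in [14], this gives:

> $(\ast)$ Given everything the procedure sees, $W^\star$ is a standard Gaussian matrix conditioned on $W\phi(z_t)=y_t$ for all $t$.

## 2 The weights reveal few of the memorized points

Our main result compares the trained generator with an untrained one. Define

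$$B=K^q+\frac{m^2}{K^{q+1}}=m\,K^{-\delta+o(1)},\qquad \delta=\min(a-q,\;q+1-a).$$

An attacker outputs a list of at most $K^{O(1)}$ candidates. It *recovers* $x_i$ if some candidate is within a fixed distance $\alpha>0$ of $x_i$.

**Theorem 2.1.** *Uniformly over datasets, procedures and measurable sets $E$,*

$$\Pr[W^\star\in E]\le \exp\big(K^{o(1)}B\big)\sqrt{\Pr[W_0\in E]}+o(1).$$

*If the data are independent and uniform on the cube and $K'=\Omega(\log m)$, then every attacker recovers at most $K^{o(1)}B$ datapoints, with probability $1-o(1)$.*

For example, if $m=n=K^{5/2}$, the generator can hold exact copies of all $n$ points, yet at most $n^{4/5+o(1)}$ of them can be found. The next result shows that this count is correct.

**Theorem 2.2.** *Let $a>1/2$ and $n\to\infty$, with data independent and uniform on the cube. There are an assignment rule and an attacker that recovers at least $\min(n,K^{-o(1)}B)$ datapoints with probability $1-o(1)$.*

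The two terms of $B$ have different sources. Training overwrites the initialization in the roughly $K^q$ directions corresponding to polynomials of degree at most $q$. In the roughly $K^{q+1}$ directions of the next degree, the initialization survives as noise, and a procedure can push a distance of only about $m/K^{(q+1)/2}$ along a prescribed direction. The worst-case leak therefore has plateaus: it stays at $K^{q+o(1)}$ while $m$ grows from $K^q$ to $K^{q+1/2}$.

The main difficulty in Theorem 2.1 is that each $y_t$ may depend on all the latent vectors, so the second moment does not factor over $t$. We handle this by studying a procedure that nearly maximizes the second moment. For that procedure, revealing a few latent vectors cannot increase the moment by much. This forces almost all latent vectors to look typical to the attacker, which in turn bounds the moment (Lemma A.5).

**What must stay secret.** Both $S_{\rm latent}$ and $W_0$ must be withheld. Features of distinct points are linearly independent, so $W^\star-W_0$ determines every $z_t$ that appears in it with a nonzero coefficient.

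Some condition on the dimensions is also necessary. The generator is almost surely Hölder of every exponent below one, so for $K'\ge K$ its range has measure zero. The event that $x_1$ lies in the range would then violate the inequality in Theorem 2.1.

## 3 A memorized point can be undetectable

Theorem 2.1 allows a few datapoints to leak. For simple assignments, even an attacker who knows all the other datapoints cannot tell whether a given one was used.

**Theorem 3.1.** *Assign datapoints to latent vectors by their indices, in a way fixed in advance. For any two datasets that differ in one point, the laws of $W^\star$ are within total variation distance $K^{o(1)}\sqrt m/n$. Conversely, if $m/n^2\to\infty$, the distance tends to one for some such pair.*

So each point can be planted at $n^{1-\epsilon}$ latent vectors and remain undetectable. Such an assignment gives the generator no relation between inputs and outputs to learn, but a coarse dependence on the latent vectors repairs this.

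**Theorem 3.2.** *Fix $K'$, a distribution $\mathcal X$ on the cube, and $\epsilon>0$. For every sufficiently large non-integer $a$, and $m=n$, there is an assignment rule with the following properties for large $K$.*

1. *$G^\star$ maps $S_{\rm latent}$ exactly onto $S_{\rm data}$.*
2. *If the data are drawn independently from $\mathcal X$, then with probability at least $1-\epsilon$ the output distribution of $G^\star$ is within $\epsilon$ of $\mathcal X$ in 2-Wasserstein distance.*
3. *Replacing one point of any dataset changes the law of $W^\star$ by at most $n^{-1/2+o(1)}$ in total variation.*

## 4 Conclusion

A fixed set of latent vectors acts as a secret key to the data that a generator has memorized. We found the exact exponent for how much data can be extracted without that key.

Our results concern infinite width, last-layer training and small output dimension. They do not cover pixel-space generators with $K'\ge K$, or weight decay, which erases the initialization. The rule in Theorem 2.2 is built to leak, and its attacker is inefficient. It remains open how much standard discriminators leak, and what happens when all layers are trained.

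## A Appendix

We begin by choosing convenient features. The standard inequalities we use are stated in Appendix B.

Let $D_j$ be the dimension of the spherical harmonics of degree $j$, and let $\lambda_j$ be the eigenvalue of the kernel on them. The $D_j$ are nondecreasing and $\sum_j\lambda_jD_j=1$. For fixed $j$, we have $D_j\asymp K^j$ and $\lambda_jD_j\to c_j$. Put $D=D_{q+1}$, so that $\lambda_j\le1/D$ for $j>q$.

Split each eigenvalue into $\min(\lambda_j,1/D)$ and a remainder. The first parts define a kernel $v\langle\psi(z),\psi(z')\rangle$ with $|\psi|=1$ and $v\to\sum_{j>q}c_j>0$. We have

$$\|\mathbb E\,\psi\psi^\top\|\le \frac1{vD},\qquad v|\psi(z)-\psi(z')|^2\le|\phi(z)-\phi(z')|^2\le\xi'(1)|z-z'|^2.\tag{1}$$

Let $u(z)\in\mathbb R^d$ list orthonormal harmonics of degree at most $q$, so $|u(z)|^2=d\asymp K^q$. Let $\Lambda$ be the diagonal matrix of their remainders $\lambda_j-1/D$. Then $\Lambda\preceq I$ and $\|\Lambda^{-1}\|=O(K^q)$. The generator can be written as

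$$G(z)=\theta^\top u(z)+\sqrt v\,A\psi(z).$$

At initialization, $\theta$ has independent $N(0,\Lambda)$ columns and $A$ is an independent standard Gaussian matrix. Call their laws $\pi$ and $\gamma$.

Feature maps with the same kernel differ by an isometry of their closed spans, and weights orthogonal to the span are untouched Gaussians. Hence a single randomized map turns $(\theta,A)$ into $W$, both before training and under $(\ast)$. For upper bounds it therefore suffices to treat $[0,1]$-valued tests of $(\theta,A)$.

### A.1 Random latent vectors

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\xi$.

**Lemma A.1.** *For even $p$ and scalar or vector-valued $f\in\mathcal H$,*
$$\|f\|_p\le(Cp)^C\big(\|f\|_2+\|f\|_{\mathcal H}/D\big).$$
*In particular, $\|F\psi\|_p\le(Cp)^C|F|/\sqrt D$ for every matrix $F$.*

*Proof.* By Minkowski's inequality we may take $f$ scalar. Put $r=4q+4$, and let $\phi_2$ be a feature map for $\sum_{j\ge r}c_jt^j$, a function bounded in absolute value by $t^r$. Write $f=f_1+f_2$, where $f_1$ is a polynomial of degree less than $r$ and $f_2=\langle w,\phi_2\rangle$ with $|w|\le\|f\|_{\mathcal H}$. Then

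$$\mathbb Ef_2^p=\langle w^{\otimes p},\mathbb E\phi_2^{\otimes p}\rangle\le|w|^p\big(\mathbb E\langle z,z'\rangle^{rp}\big)^{1/2}\le|w|^p(rp/K)^{(q+1)p}.$$

Apply Lemma B.1 to $f_1$, using $\|f_1\|_2\le\|f\|_2+\|f_2\|_2$. The last claim follows from (1) and $\|F\psi\|_{\mathcal H}\le|F|/\sqrt v$. □

Let $U$ have rows $u(z_t)$, and let $\Gamma$ be the Gram matrix of the $\psi(z_t)$. Call a set *separated* if its distinct points satisfy $|\langle z,z'\rangle|\le K^{-1/3}$.

**Lemma A.2.** *With probability $1-O(\log m/m)$, the latent vectors are* good*, meaning that:*

- *(a) $\|\Gamma-I\|\le\eta$, where $\eta^2=(\log m)^Cm/D=o(1)$;*
- *(b) $\|U^\top U/m-I\|\le(d/m)^{1/3}=o(1)$;*
- *(c) $\sum_{t\in J}\langle\vartheta,u(z_t)\rangle^2\le(\log m)^C(|J|+d)$ for all unit vectors $\vartheta$ and all $J\subset[m]$;*
- *(d) $S_{\rm latent}$ is separated.*

*Proof.* Parts (b) and (d) follow from Lemmas B.3 and B.2.

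For (a) we decouple as in [17]. Let $p=2\lceil\log m\rceil$, and let $x$ be the $L^{2p}$ norm of $\|\Gamma-I\|$. The matrix $\Gamma-I$ is four times the average over $T\subset[m]$ of the zero-padded blocks $\Gamma_{T,T^c}$. Given $(z_t)_{t\in T}$, the columns $k_t$ of such a block are independent, and (1) gives
$$\Big\|\sum_t\mathbb Ek_tk_t^\top\Big\|\le Cm\|\Gamma_{T,T}\|/D.$$
Applying Lemma A.1 to each entry, the $L^p$ norm of $\max_t|k_t|^2$ is at most $(Cp)^Cm/D$. Lemma B.3 now gives $x^2\le(Cp)^C(m/D)(1+x)$. The coefficient tends to zero, so $x^2\le2(Cp)^Cm/D$. Markov's inequality proves (a).

For (c) we use the PAC-Bayes margin argument [10]. By Lemma B.1 there is $\tau_0=(\log m)^C$ with $\Pr[|\langle\vartheta,u\rangle|>\tau_0/4]\le1/m$ for every unit $\vartheta$. Fix $\tau=2^i\tau_0\le\sqrt d$ with $i\ge0$, and set

$$\sigma^2=\frac{\tau^2}{64d\log m},\qquad N(w)=\#\{t:|\langle w,u(z_t)\rangle|>\tau/2\},\qquad \bar N(w)=\mathbb EN(w).$$

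Since $N(w)$ is binomial, $\mathbb Ee^{N(w)-2\bar N(w)}\le1$. So with probability $1-1/m$, the average of $e^{N-2\bar N}$ over $w\sim N(0,\sigma^2I)$ is at most $m$. The entropy inequality then gives, for every unit $\vartheta$,

$$\mathbb E_{w\sim N(\vartheta,\sigma^2I)}\big[N(w)-2\bar N(w)\big]\le\frac1{2\sigma^2}+\log m.$$

At each $z$, the perturbation $|\langle w-\vartheta,u(z)\rangle|$ exceeds $\tau/4$ with probability at most $1/m$. Hence $\mathbb E_w\bar N\le2$, and

$$\#\{t:|\langle\vartheta,u(z_t)\rangle|>\tau\}\le2\,\mathbb E_wN\le Cd\log m/\tau^2.$$

Summing over the $O(\log m)$ values of $\tau$, the terms exceeding $\tau_0$ contribute at most $Cd\log^2m$ to (c). The other terms contribute at most $\tau_0^2|J|$. □

Let $\omega_S(z)$ be the squared distance from $\psi(z)$ to the span of $\psi(S)$.

**Lemma A.3.** *If $S$ is a union of two separated sets of at most $m$ points each, then*

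$$\mathbb E\omega_S^{-2K'}\le K^{CK'},\qquad \Pr\Big[\omega_S<1-\frac1{2K'}\Big]\le e^{-cK/K'},\qquad \mathbb E\omega_S^{-K'}\le1+\frac{CK'm}D.$$

*Proof.* Fix an integer $r>3a+3$, a point $z$, and one of the two sets, $S_1$. By Gershgorin's theorem, the Gram matrices of $S_1$ for the kernels $t^{r-1}$ and $t^r$ are $I+o(1)$. Let $w\in S_1$ maximize $|\langle z,w\rangle|$. Every other $w'\in S_1$ has $\langle z,w'\rangle^2\le\frac12+o(1)$, so

$$\sum_{w'\ne w}\langle z,w'\rangle^{2r}\le\big(\tfrac12+o(1)\big)\sum_{w'}\langle z,w'\rangle^{2r-2}\le\tfrac12+o(1).$$

Thus $z^{\otimes r}$ is at distance at least $1/2$ from the span of the $w'^{\otimes r}$ with $w'\ne w$. This yields a polynomial of degree $r$, bounded by 2, that equals 1 at $z$ and vanishes on $S_1\setminus\{w\}$. Multiply it by $1-\langle w,\cdot\rangle$. Do the same for the second set, if it is nonempty, and take the product.

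The result is a bounded polynomial of bounded degree that vanishes on $S$ and is at least $c\operatorname{dist}(z,S)^4$ at $z$. It equals $F\psi$ for some $|F|\le K^C$, so $\omega_S(z)\ge K^{-C}\operatorname{dist}(z,S)^8$. Also $\Pr[|z-w|\le\epsilon]\le\epsilon^{K-1}$ for fixed $w$, which gives $\mathbb E\operatorname{dist}(z,S)^{-16K'}\le4m$. This proves the first bound.

By (1), $\sqrt{1-\omega_S}$ is $C$-Lipschitz and has mean square at most $Cm/D=o(1/K')$. Lemma B.2 gives the second bound.

Outside the event in the second bound, $\omega_S^{-K'}\le1+2K'(1-\omega_S)$. By Cauchy–Schwarz, that event contributes at most $K^{CK'}e^{-cK/(2K')}=o(m/D)$. This proves the third bound. □

### A.2 Two second moment bounds

Let $V$ be a finite-dimensional subspace and let $s$ be a matrix with rows in $V$. Write $\gamma_{V,s}$ for $\gamma$ conditioned on the projection of $A$ onto $V$ being $s$. For subspaces $V,V'$ of equal dimension, put $\Delta=\prod_i(1-\rho_i^2)^{-1}$, where the $\rho_i$ are the cosines of their principal angles.

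**Lemma A.4.** *Let $\nu$ be a finite measure on pairs $(V,s)$ with $\dim V$ fixed. If the right side below is finite, then $\int\gamma_{V,s}\,d\nu$ has a density $L$ with respect to $\gamma$, and*

$$\int L^2d\gamma\le\sup_{0\le\tau\le1}\iint\Delta^{K'/2}e^{\tau\langle s,s'\rangle}\,d\nu\,d\nu.$$

*Proof.* Let $M_\rho(x,y)$ be the density at $y$ of $N(\rho x,1-\rho^2)$ with respect to $N(0,1)$. Then

$$M_\rho(x,y)=(1-\rho^2)^{-1/2}\exp\Big(\frac{y^2}2-\frac{(y-\rho x)^2}{2(1-\rho^2)}\Big)\le(1-\rho^2)^{-1/2}e^{\rho xy}.$$

For $\tau<1$, replace $A$ by $\sqrt\tau A+\sqrt{1-\tau}A'$ with an independent $A'\sim\gamma$. The measure $\gamma_{V,s}$ then acquires a density, which is a product of factors $M_{\sqrt\tau}$ in any orthonormal basis of $V$. Choose bases of $V,V'$ with $\langle e_i,e'_j\rangle=\rho_i\mathbf 1[i=j]$. The inner product of the two densities is

$$\prod_{k,i}M_{\tau\rho_i}(s_{ki},s'_{ki})\le\Delta^{K'/2}e^{\tau\langle s,s'\rangle}.$$

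Integrate and let $\tau\to1$. A bound on the $L^2(\gamma)$ norm of densities passes to weak limits. □

The next lemma handles the dependence of the outputs on the latent vectors. Fix $1\le R\lessapprox1$ and an integer $\ell$ with $\eta^2m\le\ell\le m$. For $I\subset[m]$, call a configuration $(z_t,\beta_t)_{t\in I}$, with $\beta_t\in\mathbb R^{K'}$, *tame* if its Gram matrix satisfies Lemma A.2(a) and

$$\sum_{t\in J}|\beta_t|^2\le R(|J|+\ell)\qquad\text{for all }J\subset I.$$

Put $s_J=\sum_{t\in J}\beta_t\psi(z_t)^\top$ and $s=s_I$. Tameness gives $|s_J|^2\le2R(|J|+\ell)$. A *rule* is a measure $\nu$ on tame configurations, for some fixed $I$, whose latent marginal is dominated by $\mathcal Z^I$.

**Lemma A.5.** *Every rule satisfies $\mathcal E(\nu):=\iint e^{\langle s,s'\rangle}d\nu\,d\nu\le\exp(K^{o(1)}\ell)$.*

*Proof.* The supremum $\mathcal E^*$ over all rules is finite, because $|s|$ is bounded. Choose $\nu$ with $\mathcal E:=\mathcal E(\nu)\ge\mathcal E^*/2$. Put $e_s(A)=\exp(\langle A,s\rangle-|s|^2/2)$ and $L=\int e_s\,d\nu$, so that $\int L^2d\gamma=\mathcal E$.

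Let $\tilde{\mathbb P}$ be the probability measure $\mathcal E^{-1}e_s(A)e_{s'}(A)\,d\gamma\,d\nu\,d\nu$. Given $A$, its two configurations are independent and identically distributed. Put $\hat s=\tilde{\mathbb E}[s\mid A]$. Since $\tilde{\mathbb E}e^{-\langle s,s'\rangle}\le1/\mathcal E$, Jensen's inequality gives

$$\log\mathcal E\le\tilde{\mathbb E}\langle s,s'\rangle=\tilde{\mathbb E}|\hat s|^2.\tag{2}$$

*Step 1: a large $\hat s$ requires many atypical latent vectors.* Take an even $p$ with $8R+4\log m\le p\lessapprox1$. Let $F=\hat s/|\hat s|$, with $F=0$ if $\hat s=0$. By Lemma A.1 there is a deterministic $b\lessapprox D^{-1/2}$ such that
$$T_A=\{z:|F\psi(z)|>b\}$$
has measure at most $e^{-p}$. Let $N$ count the $t\in I$ with $z_t\in T_A$. Splitting $s$ according to this condition gives

$$\langle s,F\rangle\le\sqrt{2Rm}\cdot\sqrt m\,b+\sqrt{2R(N+\ell)}.$$

The left side has conditional mean $|\hat s|$ given $A$. Therefore

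$$\tilde{\mathbb E}|\hat s|^2\le4R\big(m^2b^2+\ell+\tilde{\mathbb E}N\big).\tag{3}$$

*Step 2: a nearly extremal rule has few of them.* Fix $J\subset I$ with $|J|=\ell$. Disintegrate $\nu=\int\nu_w\,\mathcal Z^J(dw)$ over $w=(z_t)_{t\in J}$, and put $L_w=\int e_s\,d\nu_w$.

Two configurations drawn from $\nu_w$ share their latent vectors on $J$. So the cross term $\langle s_J,s'_{I\setminus J}\rangle$ involves only an off-diagonal block of the second configuration's Gram matrix. It is therefore at most $\eta\sqrt{2R\ell}\sqrt{2Rm}\le2R\ell$. The other cross term obeys the same bound, and $\langle s_J,s'_J\rangle\le4R\ell$. Deleting the coordinates in $J$ turns $\nu_w$ into a rule, for almost every $w$. Hence

$$\int L_w^2\,d\gamma\le e^{8R\ell}\mathcal E^*\le2e^{8R\ell}\mathcal E.$$

By Cauchy–Schwarz,

$$\tilde{\mathbb P}[z_t\in T_A\text{ for all }t\in J]=\frac1{\mathcal E}\iint L\,\mathbf 1[w\in T_A^J]\,L_w\,d\mathcal Z^Jd\gamma\le\sqrt2\,e^{(4R-p/2)\ell}\le\sqrt2\,m^{-2\ell}.$$

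A union bound over $J$ gives $\tilde{\mathbb P}[N\ge\ell]\le\sqrt2\,m^{-\ell}$, so $\tilde{\mathbb E}N\le\ell+2$. Substitute this into (2) and (3), and use $m^2b^2\lessapprox m^2/D\le\ell$. □

### A.3 Proof of Theorem 2.1

Condition on what the procedure sees, and suppose the latent vectors are good. Let $Y$ have rows $y_t$. By $(\ast)$, the columns of $\theta$ are independent Gaussians with precision

$$\Pi=\Lambda^{-1}+U^\top\Gamma^{-1}U/v=(m/v)(I+o(1))$$

and joint mean $\bar\theta=\Pi^{-1}U^\top\Gamma^{-1}Y/v$. Consequently

$$\text{each column of }\bar\theta-U^\top Y/m\text{ has norm }o(1),\qquad \mathbb E|\theta-\bar\theta|^2=O(K'd/m)=o(1).\tag{4}$$

In particular, $|\theta|^2\le CK'$ with probability $1-o(1)$. For such $\theta$, the conditional density with respect to $\pi$ is at most

$$\det(\Lambda\Pi)^{K'/2}\exp\big(\|\Lambda^{-1}\||\theta|^2/2\big)\le\exp(CK'K^q\log m).\tag{5}$$

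Given $\theta$ as well, $A$ has law $\gamma_{V,s}$, where

$$V=\operatorname{span}\{\psi(z_t)\},\qquad s=\sum_t\beta_t\psi(z_t)^\top,\qquad\beta=\Gamma^{-1}(Y-U\theta)/\sqrt v.\tag{6}$$

Now hold $\theta$ fixed, with $|\theta|^2\le CK'$. Let $\nu_\theta$ be the image under (6) of the unconditioned law of $(S_{\rm latent},Y)$, restricted to good latent vectors. Its latent marginal is dominated by $\mathcal Z^m$.

By Lemma A.2(c), the rows of $Y-U\theta$ indexed by $J$ have total squared norm $\lessapprox|J|+d$. Multiplication by $\Gamma^{-1}$ adds a matrix of squared norm $\lessapprox\eta^2m$. So for some $R\lessapprox1$ and all $\tau\in[0,1]$, the configurations $(z_t,\sqrt{2\tau}\beta_t)$ are tame with $\ell=\lceil d+\eta^2m\rceil\lessapprox B$. Lemma A.5 gives

$$\iint e^{2\tau\langle s,s'\rangle}d\nu_\theta\,d\nu_\theta\le\exp(K^{o(1)}B).$$

For two latent sets $Z,Z'$, Hadamard's inequality $\det\Gamma_{Z'}\le1$ gives

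$$\Delta=\frac{\det\Gamma_Z\det\Gamma_{Z'}}{\det\Gamma_{Z\cup Z'}}\le\prod_{t=1}^m\omega_{Z\cup\{z'_1,\dots,z'_{t-1}\}}(z'_t)^{-1}.$$

Integrate out $z'_m,\dots,z'_1$ in turn, keeping the restriction that $Z$ and the remaining points of $Z'$ are each separated. Lemma A.3 gives
$$\iint\Delta^{K'}d\nu_\theta\,d\nu_\theta\le\exp(CK'm^2/D).$$

By Lemma A.4 and Cauchy–Schwarz, $\int\gamma_{V,s}\,d\nu_\theta$ has a density of $L^2(\gamma)$ norm at most $\exp(K^{o(1)}B)$. Combining this with (5), every test $\chi$ with values in $[0,1]$ satisfies

$$\mathbb E\chi(\theta,A)\le o(1)+e^{K^{o(1)}B}\int\|\chi(\theta,\cdot)\|_{L^2(\gamma)}\,d\pi\le o(1)+e^{K^{o(1)}B}\Big(\iint\chi\,d\gamma\,d\pi\Big)^{1/2}.$$

This proves the first assertion.

For the second, run the attacker on $W_0$, which is independent of the data. Given its list, each datapoint is recovered independently, with probability at most
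$$K^{O(1)}(C\alpha/\sqrt{K'})^{K'}\le\frac1{en}.$$
So it recovers at least $k$ points with probability at most $e^{-k}$. Apply the first assertion to each dataset and average, using concavity of the square root. On $W^\star$, the attacker recovers at least $k$ points with probability at most $\exp(K^{o(1)}B-k/2)+o(1)$. □

### A.4 Proof of Theorem 2.2

Let $j=q$ if $K^q$ is the larger term of $B$, and let $j=q+1$ otherwise. Since $a>1/2$, we have $j\ge1$, and $B$ grows as a power of $K$.

Put $k=\min(n,\lfloor B/(K'\log K)^2\rfloor)$. The *message* is the list $x_1,\dots,x_k$ rounded to accuracy $\alpha$. There are $e^{o(B)}$ possible messages. For each one, publish an independent, uniformly random harmonic of degree $j$ with unit $L^2$ norm, and let $F$ be the one for the true message.

The rule sorts the latent vectors by $F_t=F(z_t)$, sorts the repeated datapoints by their first coordinate, and matches them in order. From now on, $G^\star$, $y_t$, $\theta$ and $A$ refer to the first output coordinate only. All estimates hold with probability $1-o(1)$.

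Every term on the left of

$$\sum_{t,t'}(F_t-F_{t'})(y_t-y_{t'})=2m\sum_tF_ty_t-2\sum_tF_t\sum_ty_t$$

is nonnegative. By Lemma B.1, the Paley–Zygmund inequality and the law of large numbers, at least a constant fraction $\kappa$ of the pairs have $|F_t-F_{t'}|\ge1$. At most a fraction $\kappa/2$ have $|y_t-y_{t'}|\le\kappa/4$. Since $\sum_tF_t=o(m)$, we obtain

$$\sum_tF_ty_t\ge cm.\tag{7}$$

Let $\rho$ be the cosine between $F$ and the degree-$j$ component of $G^\star$. We claim that $\rho\ge c\sqrt{B/D_j}$. By (4) and (6), $|\theta|=O(1)$ and $|s|^2=O(m)$.

Suppose $j=q$. The degree-$q$ component of $\sqrt vA\psi$ has squared norm $O((m+d)/D)=o(1)$. So (4) and (7) give $\rho\ge c$, as claimed.

Suppose $j=q+1$. The component is a positive multiple of the degree-$j$ block $A_j$ of $A$, and $|A_j|^2=O(D)$. By (6),

$$\langle A_j,F\rangle=\frac{\sqrt{\lambda_j}}v\,(F_t)^\top\Gamma^{-1}(y-U\theta)+\text{a centered Gaussian of variance at most }1.$$

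As $F$ is orthogonal to $u$, we have $\mathbb E|\sum_tF_tu(z_t)|^2=md=o(m^2)$. Also $\sum_tF_t^2=O(m)$ and $\Gamma^{-1}=I+o(1)$. Together with (7) and $m^2/D\to\infty$, these give $\langle A_j,F\rangle\ge cm/\sqrt D$. So $\rho\ge cm/D$, as claimed.

The attacker outputs the message whose harmonic has the largest cosine. Given the data, the incorrect harmonics are independent of $G^\star$. By Lemma B.2, each reaches $c\sqrt{B/D_j}$ with probability $e^{-\Omega(B)}$. A union bound shows that the attacker succeeds, and by averaging we may fix the published harmonics. □

### A.5 Proof of Theorem 3.1

**Lemma A.6.** *Fix $m-1$ vectors from a good latent set, with labels in the cube. Let $z$ have density at most $C$ with respect to $\mathcal Z$, and let $x$ lie in the cube. Adding the training pair $(z,x)$ changes the law of $W^\star$ by $\lessapprox m^{-1/2}$ in total variation.*

*Proof.* Call the fixed set $S$. Any $f\in\mathcal H$ can be written as $\vartheta^\top u+\sqrt vF\psi$ with $|F|\le\|f\|_{\mathcal H}$. Lemma A.2(a,b) gives $m|\vartheta|^2\le C(\sum_{w\in S}|f(w)|^2+|F|^2)$, since deleting one row changes $U^\top U$ by only $d=o(m)$. With (1), this yields

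$$\|f\|_2^2\le\frac Cm\Big(\sum_{w\in S}|f(w)|^2+\|f\|_{\mathcal H}^2\Big).\tag{8}$$

Let $\phi^\perp(z)$ be the part of $\phi(z)$ orthogonal to $\phi(S)$. Applying (8) to functions vanishing on $S$ gives $\|\mathbb E\phi^\perp\phi^{\perp\top}\|\le C/m$.

Let $\mu$ be the mean of the generator trained on $S$. The Gram matrix of $\phi(S)$ dominates $vI/2$, so $\|\mu\|_{\mathcal H}^2\le CK'm$, and (8) gives $\|\mu\|_2\lessapprox1$. By Lemmas A.1 and A.3, outside a set of probability $O(1/m)$ we have

$$|\mu(z)|\lessapprox1,\qquad|\phi^\perp(z)|^2\ge v\,\omega_S(z)\ge v/2.$$

Condition $z$ on these bounds, at a cost of $O(1/m)$ in total variation.

The new pair fixes the Gaussian noise in the direction $e=\phi^\perp/|\phi^\perp|$ to the value $\zeta=(x-\mu(z))/|\phi^\perp|$. Choose $T\lessapprox1$ that bounds both $|\zeta|^2$ and $2K'$. For an independent copy $z'$, put $\rho=\langle e,e'\rangle$. By Lemma A.4, the likelihood ratio has second moment at most

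$$\sup_{0\le\tau\le1}\mathbb E\,(1-\rho^2)^{-K'/2}e^{\tau\rho\langle\zeta,\zeta'\rangle}.$$

The function $z'\mapsto\langle\phi^\perp(z),\phi(z')\rangle$ is $C$-Lipschitz and has $L^2$ norm $O(m^{-1/2})$. Hence $\Pr[|\rho|>1/T]\le e^{-cK/T^2}$. Also $1-\rho^2\ge v\,\omega_{S\cup\{z\}}(z')$. By Lemma A.3 and Cauchy–Schwarz, the event $|\rho|>1/T$ contributes $o(1/m)$.

On the complement, the integrand is at most $1+\tau\rho\langle\zeta,\zeta'\rangle+CT^2\rho^2$, an expression that is positive everywhere. The operator $\Sigma=\mathbb Eee^\top$ has trace one and norm $O(1/m)$. Therefore

$$\mathbb E\rho^2=\operatorname{tr}\Sigma^2\le C/m,\qquad\mathbb E\rho\langle\zeta,\zeta'\rangle=|\mathbb E\zeta e^\top|^2\le T\|\Sigma\|\le CT/m.$$

The second moment is thus at most $1+K^{o(1)}/m$, which proves the lemma. □

By Lemma A.6, changing one label costs $\lessapprox m^{-1/2}$, including the probability that the latent vectors are not good. Changing $m/n$ labels one at a time proves the upper bound in Theorem 3.1.

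For the converse, let $\sum_tw_t\phi(z_t)$ be the projection of $\bar\phi=\mathbb E\phi$ onto the span of the training features, and put $\tilde w_t=w_t-1/m$. We have $\mathbb E|\bar\phi-\frac1m\sum_t\phi(z_t)|^2\le1/m$. So both the residual of the projection and $\sum_t\tilde w_t\phi(z_t)$ have norm $O_P(m^{-1/2})$. By Lemma A.2(a) and $\lambda_0\ge c_0$, the same bound holds for $|\tilde w|$ and $|\sum_t\tilde w_t|$.

The $\tilde w_t$ are exchangeable. Given their unordered values, $\sum_t\tilde w_ty_t^{(1)}$ therefore has mean $O(|\sum_t\tilde w_t|)$ and variance $O(|\tilde w|^2)$. By $(\ast)$,

$$\int G^{\star(1)}d\mathcal Z=\sum_tw_ty_t^{(1)}+O_P(m^{-1/2})=\frac1n\sum_ix_i^{(1)}+O_P(m^{-1/2}).$$

When $m/n^2\to\infty$, this statistic detects a change of size one in $x_1^{(1)}$. □

### A.6 Proof of Theorem 3.2

Cut the cube into subcubes of diameter at most $\epsilon$. Order its points first by subcube and then lexicographically. For a large constant $M$, cut the latent space into $M$ slabs by comparing $\sqrt Kz^{(1)}$ with the standard Gaussian $M$-quantiles. Deal the sorted data to the latent vectors in the first slab, then the second, and so on, going by index within each slab. Property 1 holds by construction.

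For property 3, condition on the slab of each latent vector. The vectors remain independent, are identically distributed within a slab, and have densities at most $2M$. So the law of $W^\star$ depends only on the multiset of labels in each slab. Replacing one datapoint changes at most one label per slab. Applying Lemma A.6 to these changes and averaging over the conditioning proves property 3.

For property 2, let $f$ map the $i$th slab to the center of the subcube containing the $(i-\frac12)/M$ quantile of $\mathcal X$ in our order. Choose $M$ large compared with the number of subcubes. Then the law of $f(z)$ is within $2\epsilon$ of $\mathcal X$, and the law of large numbers gives
$$\frac1m\sum_t|y_t-f(z_t)|^2\le4\epsilon^2$$
with probability $1-o(1)$.

Polynomials are dense in Gaussian $L^2$. So some fixed vector-valued polynomial $g$ in $\sqrt Kz^{(1)}$ has $\|g-f\|_2\le\epsilon$ for large $K$. With probability $1-o(1)$, we then have $\frac1m\sum_t|y_t-g(z_t)|^2\le C\epsilon^2$. If $q\ge\deg g$, Lemma A.2(b) and (4) give $\|\theta^\top u-g\|_2\le C\epsilon$.

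Finally, by (1) and (6), the conditional expectation of $\|\sqrt vA\psi\|_2^2$ is at most

$$|s|^2/D+K'v=K'\sum_{j>q}c_j+o(1).$$

For large $q$ this is below $\epsilon^3/2$. By Markov's inequality, $\|G^\star-f\|_2\le C\epsilon$ with probability at least $1-\epsilon$. Rescaling $\epsilon$ proves property 2. □

## B Useful Lemmas

We record the standard results used above.

**Lemma B.1** (Hypercontractivity [2]). *A polynomial $f$ of degree at most $r$ on the sphere satisfies $\|f\|_p\le(p-1)^{r/2}\|f\|_2$ for $p\ge2$.*

**Lemma B.2** (Lévy). *An $L$-Lipschitz function $f$ on the unit sphere of $\mathbb R^K$ satisfies $\Pr[|f-\mathbb Ef|>t]\le2\exp(-cKt^2/L^2)$.*

**Lemma B.3** (Matrix Rosenthal [4] and Chernoff [16] inequalities). *Let $X_t$ be independent positive semidefinite $r\times r$ matrices. For $p\ge\max(2,\log r)$,*

$$\Big(\mathbb E\Big\|\sum_tX_t\Big\|^p\Big)^{1/p}\le2\Big\|\sum_t\mathbb EX_t\Big\|+Cp\Big(\mathbb E\max_t\|X_t\|^p\Big)^{1/p}.$$

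*If $\|X_t\|\le L$ and $\sum_t\mathbb EX_t=mI$, then for $0<\epsilon<1$,*

$$\Pr\Big[\Big\|\sum_tX_t-mI\Big\|>\epsilon m\Big]\le2r\exp\Big(-\frac{\epsilon^2m}{3L}\Big).$$
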